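# CORE: Strategic Apple Tasting under Unknown Manipulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Lenders and employers learn the value of an applicant only by accepting her, and applicants alter their features in order to be accepted. For linear rewards, existing guarantees for this problem, known as strategic apple tasting, assume that the feasible alterations form a known ball or ellipsoid. We study the problem when they form an arbitrary unknown bounded set, agents choose freely among successful reports, and an adaptive adversary selects the true features. We propose the Calibrated-On-Rejections Exploration (CORE) policy, which takes features only from rejected agents and links them to the rewards of accepted agents through randomized acceptance rules. CORE runs in polynomial time. Over $T$ rounds in dimension $d$, its expected regret against an oracle that sees the true features is $\widetilde O(d\sqrt T+d^7T^{1/4})$. We also prove an $\Omega(d\sqrt T)$ lower bound that holds even when the manipulation set is a known ball. The minimax regret is therefore $\widetilde\Theta(d\sqrt T)$ once $T$ exceeds a polynomial in $d$.

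## 1 Introduction

Screening decisions generate one-sided feedback. A lender observes repayment only on the loans it grants, and an employer observes performance only for the candidates it hires. Such feedback is called apple tasting (Helmbold et al. 2000). Screening also invites manipulation, since an applicant who knows the rule can adjust her profile to pass it (Hardt et al. 2016).

Together, these effects separate the two halves of a training example. A rejected applicant gains nothing by lying, so her features are reliable, but her value is never observed. An accepted applicant reveals her value, but her features may be false.

Harris et al. (2023) formulated this problem for linear rewards and agents who can move a known Euclidean distance $\delta$. For i.i.d. features with a density bounded below, they obtain regret $\widetilde O(\min\{d^{5/2}(1-\delta)^{-d/2}\sqrt T,\ dT^{2/3}\})$. Against an oblivious adversary, they obtain $\widetilde O(T^{(d+1)/(d+2)})$ in exponential time. Their policies use $\delta$ to offset manipulation. In practice, however, a decision maker rarely knows which features can be altered, by how much, or in which combinations. The required offset is then an unknown convex function on $\mathbb R^d$, and uniformly approximating such a function takes exponentially many evaluations.

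In this paper, we show that knowledge of the manipulation model is unnecessary, and we determine the minimax regret without it.

### 1.1 Main Contributions

First, we give a polynomial-time policy with regret $\widetilde O(d\sqrt T+d^7T^{1/4})$ for every unknown manipulation set in the unit ball. The set need not be convex, symmetric, or parametric. The policy announces only halfspaces and discards every accepted report. To our knowledge, this is the first sublinear guarantee for strategic apple tasting with an unknown manipulation set. Its specialization to a ball also answers two questions of Harris et al. (2023): whether the exponential dependence on $d$ can be removed, and whether adversarial agents can be handled efficiently.

Second, we show how to calibrate and estimate at the same time. The policy uses only polynomially many normal vectors and learns each offset from its own mistaken rejections. A heavy-tailed exploration scale keeps the resulting estimating equation nearly symmetric, even against an adversary who knows all these vectors.

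Third, we prove that every policy, including those with nonlinear acceptance regions, has regret $\Omega(d\sqrt T)$ at long horizons. With truthful agents, the rate is $\widetilde O(\sqrt{dT})$ (Chu et al. 2011). Thus the agents' freedom to choose among reports costs a factor $\sqrt d$, while ignorance of the manipulation set adds at most logarithmic factors to the leading term.

### 1.2 Related Work

**Learning with Unknown Manipulation.** Dong et al. (2018) allow unknown convex costs and minimize a convex surrogate loss. Ahmadi et al. (2021) shift the perceptron's threshold to offset manipulation on separable data, and we use the same kind of shift. Shao et al. (2023) and Ahmadi et al. (2024) give mistake bounds for unknown radii and unknown manipulation graphs. In all these models, the label is observed whatever the decision.

**Strategic Learning with Limited Labels.** The closest work is Harris et al. (2023). Zhao et al. (2025) obtain $\widetilde O(\sqrt T)$ regret with one-sided feedback for stochastic agents whose labels follow a halfspace with Massart noise. Balcan and Beyhaghi (2025) use the truthfulness of rejected agents in a model where their labels can be queried.

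**Related Techniques.** Harris et al. (2022) use deployed rules as instrumental variables, and Greenewald et al. (2017) use centered randomization to remove a baseline reward. In pricing, Zou et al. (2026) pair localized random thresholds with an adjusted response whose population equation is unaffected by manipulation. Equation (4) below is a device of this kind. Our Newton update and its potential follow the pattern of Hazan et al. (2007) and Lattimore and György (2023). Counting episodes through a determinant is due to Abbasi-Yadkori et al. (2011). The heavy-tailed scale plays a role similar to inverse gap weighting (Abe and Long 1999, Foster and Rakhlin 2020).

### 1.3 Organization and notation

Section 2 describes the model, Section 3 the policy, and Section 4 the guarantees. Section 5 discusses limitations. All proofs appear in the Supplementary Material.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, $\|v\|_P^2=v^\top Pv$, and $u_+=\max\{u,0\}$. The letters $C,c$ denote positive absolute constants that may vary between occurrences, and $\widetilde O$ hides logarithmic factors.

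## 2 Problem Setting

A principal faces $T$ agents, with $T$ known. Round $t$ has four steps.

1. An adversary who sees the entire past chooses hidden features $x_t\in\mathbb R^d$ and a hidden baseline $b_t\in\mathbb R$.
2. The principal draws a closed acceptance set $\mathcal A_t\subseteq\mathbb R^d$ and announces it.
3. The agent reports $y_t\in\mathbb R^d$ and receives the decision $a_t=\mathbb I\{y_t\in\mathcal A_t\}$.
4. The principal observes $y_t$ and the reward $r_t=b_t+a_t\theta^\top x_t+\varepsilon_t$, where $\theta$ is unknown and $\varepsilon_t$ is noise.

Apple tasting is the case in which $b_t=0$ and $\varepsilon_t$ vanishes on rejection. A constant outside option can be absorbed into an intercept coordinate. General baselines also cover two-action bandit feedback.

The benchmark knows $\theta$ and sees $x_t$. Accordingly,
$$
\operatorname{Regret}(T)=\mathbb E\sum_{t=1}^T\operatorname{reg}_t,\qquad \operatorname{reg}_t=(\theta^\top x_t)_+-a_t\theta^\top x_t\ge0 .
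$$
This is the expected strategic regret of Harris et al. (2023).

### 2.1 Unknown Feature Manipulation

Agents share a compact manipulation set $\mathcal M\ni0$, unknown to the principal, and respond according to
$$
y_t\in(x_t+\mathcal M)\cap\mathcal A_t\ \text{ if this set is nonempty},\qquad y_t=x_t\ \text{ otherwise}. \tag{1}
$$
The choice within the intersection is arbitrary and may depend on $\theta$ and the past.

For example, suppose acceptance is worth one unit and every alteration $v\ne0$ has an unknown positive cost. An agent who maximizes utility and resolves indifference in favor of acceptance obeys (1) with $\mathcal M=\{v:\operatorname{cost}(v)\le1\}$. The model of Harris et al. (2023) corresponds to a known ball and the nearest accepted report.

Let $h(w)=\max_{v\in\mathcal M}w^\top v\ge0$. Under the rule $\{y:w^\top y\ge\tau\}$,
$$
a_t=\mathbb I\{w^\top x_t+h(w)\ge\tau\}. \tag{2}
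$$
Hence the rule with $w=\theta$ and $\tau=h(\theta)$ has zero regret. The principal knows neither $\theta$ nor $h$.

**Remark 1.** The common set cannot be replaced by arbitrary individual sets. Let $d=1$ and $\theta=1$. An agent at $-1/4$ with radius $1$ can imitate every report of an agent at $1/4$ with radius $1/2$. If both are equally likely, every policy has linear regret.

## 3 CORE Policy

CORE requires a bound $B\ge1$ on the radius of $\mathcal M$. For a small absolute constant $c_\gamma\le1$, set
$$
L=\log(2T),\qquad K=50dL,\qquad \gamma=c_\gamma/K .
$$
Let $\bar R$ be the smallest power of two with $\bar R\ge T^{1/4}$, and let $N\ge2$ be the smallest integer with $\gamma^2N\ge d\log N+L$. For a large absolute constant $C_\Lambda$, set
$$
\Lambda=C_\Lambda\big(L\sqrt T+BKNd\bar R/\gamma\big). \tag{3}
$$

Before the first round, CORE draws $N$ independent uniform points on the sphere of radius $\sqrt d$. These points and their negatives form the *pool* $\mathcal Z$. A *perturbation* is a vector $\xi=R\zeta$, where $\zeta$ is uniform on $\mathcal Z$ and $R\in\{1,2,4,\dots,\bar R\}$ is independent of $\zeta$, with probabilities $p_R\propto R^{-2}$. Note that $\mathbb E\xi=0$ and $\frac34R^{-2}\le p_R\le R^{-2}$.

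**Algorithm 1: CORE.** Set $\mu_1=0$ and $P_1=I$. For episodes $k=1,2,\dots$:

1. Set $D_k=P_k^{-1/2}$, $g_k=0$, and $H_k=0$. For each possible perturbation $\xi$, set $w_\xi=\mu_k+D_k\xi$ and $\tau_\xi=B\|w_\xi\|$.
2. In each round $t$, draw a fresh $\xi_t=R_t\zeta_t$, write $w_t=w_{\xi_t}$, and announce $\mathcal A_t=\{y:w_t^\top y\ge\tau_{\xi_t}\}$. Then:
   - *Calibrate.* Decrease $\tau_{\xi_t}$ by $c_t=(1-a_t)(w_t^\top y_t)_+$.
   - *Record.* Let $Y_t=r_t+(1-a_t)\mu_k^\top y_t$. Add $\xi_tY_t$ to $g_k$ and $(a_t-1)\xi_t(D_ky_t)^\top$ to $H_k$.
3. End the episode as soon as $\operatorname{tr}H_k\ge\Lambda/16$, its length reaches $\lceil T/d\rceil$, or $t=T$. Denote its rounds by $I_k$.
4. Let $Q_k=I+(H_k+H_k^\top)/(2\Lambda)$, replaced by $I$ if $Q_k\succeq I/2$ fails. Set
$$
P_k'=D_k^{-1}Q_kD_k^{-1},\qquad \mu_k'=\mu_k+\Lambda^{-1}D_kQ_k^{-1}g_k,
$$
$$
\mu_{k+1}=\arg\min_{\|\mu\|\le1}\|\mu-\mu_k'\|_{P_k'},\qquad P_{k+1}=P_k'+I .
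$$

Each round takes $O(d^2)$ arithmetic operations, apart from sampling. Each episode requires $\operatorname{poly}(d,\log T)$ additional work.

### 3.1 Localized Exploration and Threshold Calibration

A perturbation changes the score of agent $x$ by about $R\|D_kx\|$. The exploration window is therefore specific to each agent, although the rule is announced before she reports.

Each threshold starts at or above its correct value $h(w_\xi)$. If an agent with a positive score is rejected, her truthful report certifies that the threshold is too high by at least that score. CORE subtracts the certified amount. Every normal vector has its own calibration cost, which is why the pool is finite.

### 3.2 Parameter Estimation

Let $\mathbb E_t$ denote expectation given the pool, the past, and $(x_t,b_t)$. For $t\in I_k$, write
$$
e_k=D_k^{-1}(\theta-\mu_k),\quad z_t=D_kx_t,\quad s_t=\|z_t\|,\quad m_t=\mu_k^\top x_t,\quad \Delta_t=e_k^\top z_t .
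$$
Thus $\theta^\top x_t=m_t+\Delta_t$. Rejected agents are truthful, so $Y_t=b_t+m_t+a_t\Delta_t+\varepsilon_t$. Since $\xi_t$ is centered,
$$
\mathbb E_t[\xi_tY_t]=\mathbb E_t[a_t\xi_t]\,z_t^\top e_k=\mathbb E_t\big[(a_t-1)\xi_t(D_ky_t)^\top\big]\,e_k . \tag{4}
$$
Hence $g_k$ estimates $H_ke_k$ without using any accepted report. For the Newton step to make progress, $H_k$ must also be close to positive semidefinite. The analysis shows that this holds despite the finite pool and the imperfect thresholds.

## 4 Regret Analysis

### 4.1 Regularity Conditions

**Assumption 1.** We have $\|\theta\|\le1$, $\|x_t\|\le1$, and $|b_t|\le1$. Given everything that precedes it, $\varepsilon_t$ is centered and $1$-sub-Gaussian.

**Assumption 2.** Agents obey (1), and $\|v\|\le B$ for all $v\in\mathcal M$.

No distributional or eigenvalue condition is placed on the features. For the upper bound we take $4\le d\le T$: smaller dimensions can be padded with zeros, and the bound is trivial for $T<d$. Since $P_k\succeq I$ and $\|\mu_k\|\le1$, we always have $s_t\le1$, $|m_t|\le1$, and $|\Delta_t|\le2$.

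### 4.2 Estimation Guarantees

The first lemma bounds the total calibration in an episode.

**Lemma 1.** *Under Assumption 2, $a_t=1$ implies $w_t^\top x_t\ge0$, and $\sum_{t\in I_k}c_t\le8BN\bar R\sqrt d$ for every $k$.*

Call round $t$ a *far miss* if $a_t=0$ and $w_t^\top x_t>\gamma R_ts_t$, and let $f_t$ be its indicator. Far misses will be charged to Lemma 1. To isolate them, put $\tilde a_t=a_t+f_t$ and $\psi_t=\mathbb E_t[\tilde a_t\xi_t]$.

**Lemma 2.** *Under Assumptions 1 and 2, with probability at least $1-1/T$ over the pool, the following holds after every history and for every $x_t\ne0$. One can write $\psi_t=\kappa_tz_t+\rho_t$ with $\kappa_t\ge0$, where*
$$
\|\rho_t\|\le\frac{C\gamma s_t}{s_t+|m_t|},\qquad\quad \kappa_t\ge\frac{c}{s_t+|m_t|}\ \ \text{whenever }|m_t|\le\bar Rs_t . \tag{5}
$$
*Moreover,*
$$
\mathbb E_t[(1-f_t)\operatorname{reg}_t]\le C\,\frac{s_t^2+\Delta_t^2}{s_t+|m_t|}. \tag{6}
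$$

The same factor $1/(s_t+|m_t|)$ governs the information gained, the approximation error, and the regret. This is the effect of the tail $p_R\propto R^{-2}$.

When $x_t=0$, set $\kappa_t=0$ and $\rho_t=\psi_t$. Such rounds incur no regret. Define the information matrix of episode $k$ by $G_k=\sum_{t\in I_k}\kappa_tz_tz_t^\top$.

**Theorem 1.** *Under Assumptions 1 and 2, take $c_\gamma$ sufficiently small and $C_\Lambda$ sufficiently large. With probability at least $1-2/T$, the conclusions of Lemma 2 hold, there are at most $K$ episodes, and*
$$
\max_k\operatorname{tr}G_k\le\Lambda/10,\qquad \max_k\|e_k\|^2\le8K,\qquad \sum_ke_k^\top G_ke_k\le16K\Lambda .
$$

These three results are proved in Appendix A.

### 4.3 Regret Guarantees and Optimality

**Theorem 2.** *Under the conditions of Theorem 1, CORE satisfies*
$$
\operatorname{Regret}(T)\le C\big\{d\sqrt T\log^2(2T)+B\,d^7\,T^{1/4}\log^6(2T)\big\}.
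$$

The manipulation set enters only the second term, and only through $B$. The next theorem shows that the first term is optimal up to logarithms.

**Theorem 3.** *Let $d\ge2$, $\delta\in(0,1]$, and $T\ge2^{22}d^7/\delta^2$. Let $\mathcal M$ be the Euclidean ball of radius $\delta$, known to the principal. For every policy, there is an apple-tasting instance satisfying Assumptions 1 and 2, with i.i.d. features from a known distribution, on which*
$$
\operatorname{Regret}(T)\ge d\sqrt T/384 .
$$

In the construction, strong applicants imitate the reports of marginal ones, so that rewards reveal only an average over marginal types. A rule that prevents this imitation must also admit costly applicants.

Theorems 2 and 3 together give minimax regret $\widetilde\Theta(d\sqrt T)$ for $T\ge CB^4d^{24}$. They are proved in Appendix B.

## 5 Conclusion and Discussion

A principal can compete with the full-information oracle without knowing how agents manipulate. It suffices that agents share a bounded manipulation set and do not lie when lying cannot help.

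Three questions remain. First, the lower-order term has a large power of $d$, so our bounds match only at long horizons. Second, the lower bound uses the agents' freedom to choose among successful reports, and it does not apply when they are known to choose the nearest one. Third, Remark 1 shows that individual manipulation sets call for a weaker benchmark, which we have not studied.

# Supplementary Material

## A Proofs of Estimation Guarantees

In Appendices A and C, the constants $C,c$ do not depend on $c_\gamma$ or $C_\Lambda$.

### A.1 Proof of Lemma 1

Initially $\tau_\xi\ge h(w_\xi)$. On a rejection, $y_t=x_t$, and (2) gives $h(w_t)<\tau_{\xi_t}-w_t^\top x_t$. The update therefore preserves $\tau_\xi\ge h(w_\xi)\ge0$. The first claim now follows from (2).

The total decrease of $\tau_\xi$ is at most its initial value $B\|w_\xi\|\le2BR\sqrt d$. Summing over the $2N$ pool points and using $\sum_RR\le2\bar R$ proves the second claim. $\square$

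### A.2 Proof of Lemma 2

Let $U$ be uniform on the sphere of radius $\sqrt d$, and put $\varphi(\alpha)=\mathbb E[U_1\mathbb I\{U_1\ge\alpha\}]\ge0$. Let $\nu$ be the uniform law on the pool. We use the following lemma, proved in Appendix C.

**Lemma A.1.** *We have $\varphi(\alpha)\ge1/10$ for $|\alpha|\le1$. With probability at least $1-1/T$, the following hold for all unit vectors $u$ and all $\alpha\in\mathbb R$:*

*(i) $\mathbb E_\nu(u^\top\zeta)^2\le C$.*

*(ii) Every function $q$ with $\mathbb I\{u^\top\zeta>\alpha+\gamma\}\le q(\zeta)\le\mathbb I\{u^\top\zeta\ge\alpha\}$ satisfies*
$$
\big\|\mathbb E_\nu[\zeta q(\zeta)]-\varphi(\alpha)u\big\|\le\frac{C\gamma}{1+\alpha^2}+C\gamma^2\sqrt d\;\mathbb I\{|\alpha|\le2\sqrt d\}.
$$

Work on this event and drop the index $t$. Put $u=z/s$ and $\beta=-m/s$, so that $w^\top x=Rs(u^\top\zeta-\beta/R)$.

By (2), for fixed $R$ the variable $\tilde a$ is a function of $\zeta$. By Lemma 1 and the definition of a far miss, this function satisfies the condition in (ii) with $\alpha=\beta/R$. Define
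$$
\kappa=s^{-1}\sum_Rp_RR\,\varphi(\beta/R),\qquad \rho=\psi-\kappa z .
$$
Since $p_RR\le1/R$ and the scales are dyadic,
$$
\|\rho\|\le C\gamma\sum_R\frac{R}{R^2+\beta^2}+C\gamma^2\sqrt d\sum_{R\ge|\beta|/(2\sqrt d)}\frac1R\le\frac{C(\gamma+\gamma^2d)}{1+|\beta|}.
$$
As $\gamma d\le1$, this is the first bound in (5).

If $|\beta|\le\bar R$, some available scale satisfies $|\beta|\le R\le2(1+|\beta|)$. Its term alone gives $\kappa s\ge3/\{80(1+|\beta|)\}$, which is the second bound.

For (6), suppose first that $|m|\le|\Delta|$. Then $\operatorname{reg}\le2|\Delta|$, and $|\Delta|(s+|m|)\le\frac32(s^2+\Delta^2)$ gives the claim.

Otherwise, $\theta^\top x$ has the sign of $m$ and magnitude at most $2|m|$. A wrong acceptance requires $w^\top x\ge0$. A wrong rejection that is not a far miss requires $w^\top x\le\gamma Rs$. Either event implies $R(|u^\top\zeta|+1)\ge|\beta|$. Since $\mathbb P(R\ge v)\le\frac43v^{-2}$ for $v>0$, part (i) bounds its probability by $C\min\{1,\beta^{-2}\}$. Finally,
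$$
|m|\min\{1,s^2/m^2\}\le\frac{2s^2}{s+|m|}.\qquad\square
$$

### A.3 Proof of Theorem 1

Fix a pool for which Lemma 2 holds. If $|m_t|>\bar Rs_t$, then $s_t^2/|m_t|\le\bar R^{-2}\le T^{-1/2}$. Combining this with (5) and $|\Delta_t|\le\|e_k\|s_t$ gives, for all $x_t\neq0$,
$$
\frac{s_t^2}{s_t+|m_t|}\le C\kappa_ts_t^2+\frac1{\sqrt T},\qquad
\frac{\Delta_t^2}{s_t+|m_t|}\le C\kappa_t\Delta_t^2+\frac{\|e_k\|^2}{\sqrt T}. \tag{7}
$$

**Decomposition.** Define the martingale differences
$$
W_t=\{(\tilde a_t-1)\xi_t-\psi_t\}z_t^\top,\qquad V_t=\xi_t(b_t+m_t+\tilde a_t\Delta_t+\varepsilon_t)-\psi_t\Delta_t,
$$
and let $W^{(k)},V^{(k)}$ be their sums over $I_k$. With $E_k=\sum_{t\in I_k}(\rho_t-f_t\xi_t)z_t^\top$, we have the exact identities
$$
H_k=G_k+E_k+W^{(k)},\qquad g_k=(G_k+E_k)e_k+V^{(k)}. \tag{8}
$$
On a far miss, $\|\xi_t\|s_t\le\sqrt d\,c_t/\gamma$. Hence (5), (7), and Lemma 1 give
$$
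\|E_k\|_*\le C\gamma\big(\operatorname{tr}G_k+\sqrt T\big)+\frac{8BNd\bar R}{\gamma}\le\frac{\operatorname{tr}G_k+\Lambda}{100K}, \tag{9}
$$
where the last step uses the choice of $c_\gamma$ and $C_\Lambda$.

**Concentration.** We use Bernstein's inequality for Hilbert-space martingales (Pinelis 1994, Section 3). Suppose the norms of the differences have conditional $p$th moments at most $\frac{p!}2\sigma^2\Gamma^{p-2}$ for all integers $p\ge2$. Then, with probability at least $1-2\exp(-v)$, the first $n$ partial sums all have norm at most $\sigma\sqrt{2nv}+2\Gamma v$.

For $t\in I_k$, introduce one more martingale difference,
$$
X_t=(8K)^{-1/2}\big(e_k^\top W_te_k-2e_k^\top V_t\big)\,\mathbb I\{\|e_k\|^2\le8K\}.
$$
We have $\|\psi_t\|\le2\sqrt d$ and $|z_t^\top e_k|\le2$. Thus each of $\|W_t\|_F$, $|\operatorname{tr}W_t|$, $\|V_t\|$, and $|X_t|$ is at most $C\sqrt d\,R_t(1+|\varepsilon_t|)$. Since $\mathbb ER^p\le CL\bar R^{p-2}$, the moment condition holds with $\sigma^2=CdL$ and $\Gamma=C\sqrt d\,\bar R$.

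Take $v=3L$. Apply the inequality to $W_t$, $\operatorname{tr}W_t$, and $V_t$ from every starting round with $n=\lceil T/d\rceil$. Apply it to $X_t$ from the first round with $n=T$. For large $C_\Lambda$, a union bound shows that with probability at least $1-1/T$, for all $k$ and all $n\le T$,
$$
\|W^{(k)}\|_F,\ |\operatorname{tr}W^{(k)}|,\ \|V^{(k)}\|\le\frac\Lambda{100},\qquad \Big|\sum_{t\le n}X_t\Big|\le\frac{\sqrt d\,\Lambda}{100}. \tag{10}
$$
The rest of the proof is deterministic on this event.

**Size of one update.** One round changes $\operatorname{tr}H_k$ by at most $\sqrt d\,\bar R\le\Lambda/100$. The stopping rule and (8)–(10) therefore give
$$
\operatorname{tr}G_k\le\frac\Lambda{16}+\frac{2\Lambda}{100}+\frac{\operatorname{tr}G_k+\Lambda}{100}.
$$
It follows that
$$
\operatorname{tr}G_k\le\frac\Lambda{10},\qquad \|E_k\|_*\le\frac{0.011\Lambda}{K},\qquad \|H_k\|_F\le\frac\Lambda8,\qquad \operatorname{tr}H_k\ge-0.021\Lambda . \tag{11}
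$$
In particular, $Q_k\succeq\frac78I$, so the replacement in Step 4 never occurs.

**Number of episodes.** Using $\log(1+v)\ge v-v^2$ for $|v|\le1/2$,
$$
\log\det P_{k+1}-\log\det P_k\ge\log\det Q_k\ge\frac{\operatorname{tr}H_k}\Lambda-\frac1{64}.
$$
The right side is at least $3/64$ for an episode ended by the trace rule. There are at most $d+1$ other episodes, and for each of them it is at least $-3/64$.

On the other hand, $D_k^{-1}H_kD_k^{-1}=\sum_{t\in I_k}(a_t-1)D_k^{-1}\xi_tx_t^\top$ and $\|\xi_t\|\le\Lambda$. Therefore
$$
\|P_{k+1}\|\le\|P_k\|+|I_k|\,\|P_k\|^{1/2}+1\le\big(\|P_k\|^{1/2}+|I_k|\big)^2 .
$$
Thus $\|P_k\|\le(2T)^2$ and $\log\det P_k\le2dL$ throughout. The number of episodes is at most $\frac{128}3dL+2(d+1)\le K$.

**Estimation error.** Since $D_k^{-1}(\theta-\mu_k')=e_k-\Lambda^{-1}Q_k^{-1}g_k$, expanding the square and using (8) gives
$$
\|\theta-\mu_k'\|_{P_k'}^2=\|e_k\|^2-\frac{e_k^\top(G_k+E_k)e_k}\Lambda+\frac{e_k^\top W^{(k)}e_k-2e_k^\top V^{(k)}}\Lambda+\frac{g_k^\top Q_k^{-1}g_k}{\Lambda^2}.
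$$
Suppose $\|e_k\|^2\le8K$. By (11), $|e_k^\top E_ke_k|/\Lambda\le0.09$. Since $G_k\succeq0$, we also have $\|G_ke_k\|^2\le\frac\Lambda{10}e_k^\top G_ke_k$. Hence
$$
\frac{g_k^\top Q_k^{-1}g_k}{\Lambda^2}\le\frac{24}{7\Lambda^2}\big(\|G_ke_k\|^2+\|E_ke_k\|^2+\|V^{(k)}\|^2\big)\le\frac{e_k^\top G_ke_k}{2\Lambda}+0.01 .
$$
Projection onto the unit ball does not increase the $P_k'$-distance to $\theta$. Adding $I$ to $P_k'$ increases the squared distance by at most $4$. Consequently,
$$
\|e_{k+1}\|^2\le\|e_k\|^2-\frac{e_k^\top G_ke_k}{2\Lambda}+5+\frac{\sqrt{8K}}\Lambda\sum_{t\in I_k}X_t .
$$
We have $\|e_1\|\le1$. If $\|e_j\|^2\le8K$ for all $j\le k$, summing and applying (10) gives
$$
\|e_{k+1}\|^2+\frac1{2\Lambda}\sum_{j\le k}e_j^\top G_je_j\le1+5K+\frac{\sqrt{8Kd}}{100}\le8K .
$$
Induction on $k$ proves the two remaining claims. $\square$

## B Proofs of Regret Guarantees

### B.1 Proof of Theorem 2

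Write
$$
\operatorname{Regret}(T)=\mathbb E\sum_t\mathbb E_t[(1-f_t)\operatorname{reg}_t]+\mathbb E\sum_tf_t\operatorname{reg}_t .
$$
Each sum is at most $T$, so the failure event of Theorem 1 contributes at most $4$.

On the event of Theorem 1, (6) and (7) bound the first sum by
$$
C\sum_k\big(\operatorname{tr}G_k+e_k^\top G_ke_k\big)+C(1+8K)\sqrt T\le CK\Lambda .
$$
On a far miss, $\theta^\top x_t=c_t-\xi_t^\top z_t+\Delta_t$ and $s_t<c_t/(\gamma R_t)$. Thus
$$
\operatorname{reg}_t\le c_t\Big(1+\frac{\sqrt d+\sqrt{8K}}\gamma\Big)\le\frac{C\sqrt K\,c_t}\gamma .
$$
By Lemma 1 and (3), far misses cost at most $C\Lambda$ per episode. The second sum is therefore also at most $CK\Lambda$.

Finally, $K$ and $1/\gamma$ are $O(dL)$, and $N=O(d^3L^3)$. Hence $K\Lambda=O(dL^2\sqrt T+Bd^7L^6T^{1/4})$. $\square$

### B.2 Proof of Theorem 3

**The instances.** Let $n=d-1$, and let $u_0,\dots,u_n$ be the standard basis. Put
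$$
\epsilon=\frac n{12\sqrt T},\qquad \ell=2\sqrt n\,\epsilon,\qquad F=8\sqrt d\,\ell,\qquad A=64d\ell .
$$
The condition on $T$ gives $\ell\le\delta/(12288d^2)$, so $A\le\delta/192$. For $\sigma\in\{\pm1\}^n$, let
$$
\theta_\sigma=\tfrac12\Big(u_0+n^{-1/2}\sum_{i=1}^n\sigma_iu_i\Big).
$$
Draw $i$ uniformly from $\{1,\dots,n\}$ and $\omega$ uniformly from $\{\pm1\}^d$. The agent belongs to each of the following classes with probability $1/4$.

| Class | Features | Mean reward |
|---|---|---|
| Marginal, type $i$ | $\ell u_i$ | $\epsilon\sigma_i$ |
| Costly, type $i$ | $\ell u_i-Fu_0+\ell\omega/\sqrt d$ | at most $\epsilon-F/2+\ell\le-4n\epsilon$ |
| First imitator | $Au_0$ | $A/2$ |
| Second imitator | $2Au_0$ | $A$ |

All features have norm at most $2A$. An accepted agent yields a reward in $\{\pm1\}$ with mean $\theta_\sigma^\top x$, and a rejected agent yields zero.

Given a rule $\mathcal A$, call type $i$ *admitted* if its marginal agent can reach $\mathcal A$. Call it *covered* if $\mathcal A$ contains no point of the feature support and some $y^i\in\mathcal A$ is within distance $\delta$ of $\ell u_i$, $Au_0$, and $2Au_0$. Take $y^i$ to be the lexicographically first such point.

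**Uncovered types are expensive.** We claim that if type $i$ is admitted but not covered, a costly agent of type $i$ is accepted with probability at least $3/32$.

If $\mathcal A$ meets the support, every agent is accepted. Otherwise, choose $y=\ell u_i+v\in\mathcal A$ with $\|v\|\le\delta$. For some $j\in\{1,2\}$, we have $\|v-(jAu_0-\ell u_i)\|>\delta$. The triangle inequality and expansion of the square give, respectively,
$$
\|v\|\ge\delta-3A\ge\delta/2,\qquad u_0^\top v\le\ell\delta/A+2A .
$$
Let $o=-Fu_0+\ell\omega/\sqrt d$. The costly agent can reach $y$ whenever $v^\top o\ge\|o\|^2/2$. Since $\|o\|^2/2\le F^2$, it suffices that $\ell v^\top\omega/\sqrt d\ge Fu_0^\top v+F^2$. Our parameters satisfy
$$
Fu_0^\top v+F^2\le\frac{F\ell\delta}A+3FA\le\frac{\ell\delta}{4\sqrt d}.
$$
It therefore suffices that $v^\top\omega\ge\|v\|/2$. By symmetry, the bound $\mathbb E(v^\top\omega)^4\le3\|v\|^4$, and the Paley–Zygmund inequality, this has probability at least $3/32$. The claim follows.

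**Reports.** Let $S$ be the set of covered types. If $S\neq\emptyset$, put
$$
\bar\sigma=\frac1{|S|}\sum_{i\in S}\sigma_i,\qquad \lambda_i=\frac{2|S|\epsilon(\sigma_i-\bar\sigma)}{nA}.
$$
Then $\sum_{i\in S}\lambda_i=0$ and $|\lambda_i|<1$. A marginal agent of type $i\in S$ reports $y^i$. The first and second imitators select $i\in S$ with probabilities $(1+\lambda_i)/|S|$ and $(1-\lambda_i)/|S|$, respectively, and report $y^i$. We call these agents *pooled*.

Every other agent reports truthfully if she is already accepted or cannot be accepted. Otherwise she uses her lexicographically first successful report. All these responses obey (1).

We give the principal extra information: the index $i$ of a pooled agent, and the true features of any other agent. This information determines the report.

A pooled index $i$ occurs with probability $\frac1{4n}+\frac1{2|S|}$, and
$$
\mathbb E[r\,\mathbb I\{\text{index }i\}]=\frac{\epsilon\sigma_i}{4n}+\frac{(3-\lambda_i)A}{8|S|}=\frac{\epsilon\bar\sigma}{4n}+\frac{3A}{8|S|}.
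$$
Thus, given the rule, only the conditional mean of the reward depends on $\sigma$. For a pooled agent, flipping one coordinate of $\sigma$ changes this mean by at most $\epsilon/n$.

For an accepted agent with revealed features $x$, the squared changes over the $n$ possible flips sum to $n^{-1}\sum_{j\ge1}(u_j^\top x)^2$. This is zero for imitators and at most $16\epsilon^2$ for the other classes.

**Information and regret.** Let $\mathbb P_\sigma$ be the law of the history, $\mathcal R_\sigma$ the regret, and $\sigma^j$ the vector with coordinate $j$ flipped. Let $q_t$ be the probability, given the rule, that agent $t$ is costly and accepted. Then $\mathcal R_\sigma\ge4n\epsilon\,\mathbb E_\sigma\sum_tq_t$. By the claim, a marginal or costly agent is both accepted and revealed with probability at most $\frac{35}3q_t$.

For $\pm1$ variables with means in $[-\frac12,\frac12]$, the KL divergence is at most $\frac43$ times the squared difference of the means. The chain rule gives
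$$
\sum_{j=1}^n\operatorname{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^j})\le\frac43\Big(\frac{\epsilon^2T}n+16\epsilon^2\cdot\frac{35}3\cdot\frac{\mathcal R_\sigma}{4n\epsilon}\Big)\le\frac{2\epsilon^2T+63\epsilon\mathcal R_\sigma}n .
$$

If some $\mathcal R_\sigma$ exceeds $\epsilon T$, the theorem holds. Otherwise, the average divergence over $(\sigma,j)$ is at most $65\epsilon^2T/n^2<1/2$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$.

Every rule treats marginal type $j$ wrongly under exactly one of $\sigma$ and $\sigma^j$. The two expected counts of such rounds therefore sum to at least $T\{1-\operatorname{TV}(\mathbb P_\sigma,\mathbb P_{\sigma^j})\}$. Each such round costs $\epsilon/(4n)$ in expectation. Summing over $j$ and averaging over $\sigma$ yields
$$
\max_\sigma\mathcal R_\sigma\ge\frac{\epsilon T}{16}=\frac{n\sqrt T}{192}\ge\frac{d\sqrt T}{384}.\qquad\square
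$$

## C Proof of the Technical Lemma

We prove Lemma A.1. For $d\ge4$, the density of $U_1$ at $v$ is
$$
\frac{\Gamma(d/2)}{\sqrt{\pi d}\,\Gamma((d-1)/2)}\Big(1-\frac{v^2}d\Big)_+^{(d-3)/2}\le\frac{\exp(-v^2/8)}{\sqrt{2\pi}}. \tag{12}
$$
In particular, $\mathbb P(U_1\ge v)\le\exp(-v^2/8)$ for $v\ge0$. The function $\varphi$ is even and nonincreasing in $|\alpha|$, and
$$
\varphi(1)\ge\mathbb P(U_1\ge1)\ge\tfrac12-(2\pi)^{-1/2}>\tfrac1{10}.
$$
This proves the first assertion.

Let $\nu_0$ be the law of $U$. We use the relative deviation inequalities of Vapnik and Chervonenkis (see Boucheron et al. 2005, Theorem 5.1). For a class with growth function $\Pi$, they imply that with probability at least $1-1/T$, the empirical measure $\nu_N$ of $N$ independent points satisfies
$$
|\nu_N(S)-\nu_0(S)|\le C\big\{\sqrt{\eta\,\nu_0(S)}+\eta\big\},\qquad \eta=\frac{\log\Pi(2N)+\log(8T)}N,
$$
for every $S$ in the class.

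Take the class of intersections of at most three open or closed halfspaces. Then $\log\Pi(2N)\le Cd\log N$, so $\eta\le C\gamma^2$. The class and $\nu_0$ are invariant under negation. Hence the symmetrized measure $\nu$ satisfies
$$
|\nu(S)-\nu_0(S)|\le C\gamma\sqrt{\nu_0(S)}+C\gamma^2. \tag{13}
$$

For (i), (13) gives $\nu(S)\le C\nu_0(S)+C\gamma^2$. Integrating tails up to $\sqrt d$ yields $\mathbb E_\nu(u^\top\zeta)^2\le C(1+\gamma^2d)\le C$.

For (ii), fix a unit vector $u'$ and an interval $J$ at distance $\alpha_0$ from zero. Apply (13) to $\{u^\top\zeta\in J,\ u'^\top\zeta>v\}$, whose $\nu_0$-measure is at most $\exp\{-(\alpha_0^2+v^2)/16\}$. Integrating over $v\in[0,\sqrt d]$ gives
$$
\Big|(\mathbb E_\nu-\mathbb E_{\nu_0})\big[(u'^\top\zeta)_+\mathbb I\{u^\top\zeta\in J\}\big]\Big|\le\frac{C\gamma}{1+\alpha_0^2}+C\gamma^2\sqrt d\;\mathbb I\{\alpha_0\le\sqrt d\}. \tag{14}
$$
The indicator is valid because both expectations vanish when $\alpha_0>\sqrt d$. The same bound holds with $-u'$ in place of $u'$.

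By rotational symmetry, $\mathbb E_{\nu_0}[\zeta\,\mathbb I\{u^\top\zeta\ge\alpha\}]=\varphi(\alpha)u$. For $\alpha\ge0$, apply (14) with $J=[\alpha,\infty)$. For $\alpha<0$, apply it with $J=(-\infty,\alpha)$ and use that both measures are centered. This proves (ii) for $q=\mathbb I\{u^\top\zeta\ge\alpha\}$.

A general $q$ differs from this indicator only when $u^\top\zeta\in J=[\alpha,\alpha+\gamma]$. In direction $u'$, the additional error is at most
$$
\mathbb E_\nu\big[|u'^\top\zeta|\,\mathbb I\{u^\top\zeta\in J\}\big].
$$
Since $\mathbb E[\,|u'^\top U|\mid u^\top U=v]\le|v|+2$, (12) bounds the corresponding expectation under $\nu_0$ by $C\gamma/(1+\alpha^2)$. The difference between the two expectations is bounded by (14), with $\alpha_0\ge(|\alpha|-1)_+$. Taking the supremum over $u'$ completes the proof. $\square$
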